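# Universal Prediction of $m$-ary Individual Sequences with Polylogarithmic Memory

Claude

*Autonomous unpublished manuscript*

***Abstract*—The memory needed to predict $m$-ary sequences under the Hamming loss is studied. For a known horizon $n$, a randomized predictor is constructed that stores $O(\log^2 n)$ letters and $O(\log^4 n)$ further bits, and has expected regret at most $2\sqrt n$ on every sequence fixed in advance. This is the bound that Bhatt obtained for the $m$-ary Feder–Merhav–Gutman predictor, which counts every letter. Such a saving is impossible if the sequence may react to past predictions, or if the memory is updated deterministically. In either case, for $m\ge n$, the optimal regret with memory of order $s$ letters is $\Theta(\sqrt n+n/s)$. The construction extends to expert advice with sparse binary gains.**

## I. Introduction

A predictor guesses the letters of $y^n\in[m]^n$ one at a time, and sees $y_t$ after announcing its guess $\widehat Y_t$. If $k_j$ is the number of occurrences of $j$ in $y^n$, its regret is

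$$\mathrm{Reg}:=\max_{j\in[m]}\mathsf E\Big[k_j-\sum_{t=1}^n\mathbb 1\{\widehat Y_t=y_t\}\Big].\tag{1}$$

An *individual sequence* is fixed before the game starts. An *adaptive adversary* may instead choose $y_t$ after seeing $\widehat Y_1,\dots,\widehat Y_{t-1}$. The horizon $n$ is known throughout.

Bhatt [1] extended the binary predictor of Feder, Merhav and Gutman (FMG) [2] to all alphabets. She proved that its regret is at most $2\sqrt n$ for every $m$, and that every predictor has regret at least $\sqrt{n/8\pi}$ on some sequence. The regret is thus free of the alphabet, but the memory is not. The predictor gives infrequent letters probability zero [1, Remark 3], yet it keeps a count for each of up to $\min\{m,n\}$ letters. We ask how much of this memory is needed.

A predictor *has $S$ bits of memory* if it carries one of $2^S$ states from each round to the next. Its guesses and updates may depend on $t$ and on a random seed. Our lower bound allows free access to an unlimited seed, while our constructions use only fresh randomness. The memory is *deterministic* if, as for FMG, the state is a function of the past letters, and each guess is drawn afresh from a pmf determined by the state and $t$.

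*Theorem 1:* For all $m,n\ge2$, there is a randomized predictor whose memory consists of $O(\log^2n)$ letters and $O(\log^4n)$ further bits, and which satisfies $\mathrm{Reg}\le2\sqrt n$ on every individual sequence.

The next result shows that random updates and a fixed sequence are both essential. Without either one, regret $O(\sqrt n)$ on a large alphabet requires memory of order $\sqrt n$ letters.

*Theorem 2:* Let $m\ge n\ge2$ and let $s\ge1$ be an integer.

1) Every predictor with $s\log m$ bits of memory has $\mathrm{Reg}=\Omega(\sqrt n+n/s)$ against some adaptive adversary. If its memory is deterministic, the same holds on some individual sequence.
2) A deterministic memory of $s$ letters and $s$ counters, hence $O(s\log m)$ bits, suffices for $\mathrm{Reg}\le\sqrt n+n/(s+1)$ against every adversary.

Our construction also applies when several letters are correct at once. Suppose that round $t$ reveals a set $Y_t\subseteq[m]$ with $|Y_t|\le d$, and that a guess is correct if it lies in $Y_t$. The case $d=1$ contains universal prediction, and $d=m$ is prediction with expert advice with binary gains.

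*Theorem 3:* Let $1\le R\le n$ and $\ell:=\lceil\log(2dn)\rceil$. There is a randomized predictor with

$$O\big((1+dn/R^2)\,\ell^2(\log m+\ell^2)\big)$$

bits of memory such that, for all sets $Y_1,\dots,Y_n$ of size at most $d$ fixed in advance, its expected regret on each time interval is at most $2R+O(\sqrt{n\ell})$.

The closest earlier result is that of Peng and Rubinstein [3], who obtain regret $\widetilde O(\sqrt{mn/S})$ for $m$ experts with $S\le m$ bits against an oblivious adversary. To guarantee regret of order $\sqrt n$, their bound needs memory nearly linear in $m$. Theorem 3 replaces $m$ by $d$ in this tradeoff.

**Organization:** Section II constructs the predictor and bounds its memory. Section III proves the three theorems. Section IV discusses related work and open questions.

**Notation:** Logarithms are binary, and implied constants are absolute. We write $g_t(j)=\mathbb 1\{j\in Y_t\}$, with $Y_t=\{y_t\}$ in universal prediction, and $k_j(a,t]=\sum_{a<\tau\le t}g_\tau(j)$. The positive and negative parts of $z$ are $z^+$ and $z^-$, and $\mathrm{frac}(z)=z-\lfloor z\rfloor$.

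## II. Sampled Counts and the Prediction Strategy

A letter needs attention only to the extent that it outperforms a reference predictor. We will store each letter with probability at most proportional to this excess, so that a good reference leaves little to store. The stored letters in turn yield a better reference. To keep each reference independent of the sample that it controls, we arrange these steps in layers. The sets $Y_1,\dots,Y_n$ are fixed throughout this section.

### A. One layer

A layer has a *sampling rate* $\eta\in(0,1]$ and a *fee* $\delta\in(0,1]$. Its input is a sequence of pmfs $\mathbf q_t$ that does not depend on the layer's own randomness. Define

$$\beta_t=\sum_jq_t(j)g_t(j),\qquad \lambda_t=\sum_{\tau\le t}\frac{\lceil n(\beta_\tau+\delta)\rceil}{n},$$

and put $B(a,t]=\sum_{a<\tau\le t}\beta_\tau$ and $P(a,t]=\lfloor\lambda_t\rfloor-\lfloor\lambda_a\rfloor$. Then

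$$-1\le P(a,t]-B(a,t]-\delta(t-a)\le2.\tag{2}$$

Imagine a stack of tokens for each letter. In round $t$, one token is pushed on the stack of each $j\in Y_t$. Then $P(t-1,t]$ tokens are popped from every stack, or all its tokens if there are fewer. The height of stack $j$ after round $t$ is

$$h_j(t)=\max_{0\le a\le t}\big(k_j(a,t]-P(a,t]\big).\tag{3}$$

Let $W(t)=\sum_jh_j(t)$. We number the tokens of a stack by *depth*, the top token having depth 1.

Each token is *marked* independently with probability $\eta$ when it is pushed. The layer stores $j$ exactly when stack $j$ contains a marked token. With it, the layer stores the depth $c_j$ of the deepest marked token. We put $c_j=0$ for other letters.

The stacks themselves need no memory. An occurrence of a stored letter increments its counter. An occurrence of an unstored letter creates a counter equal to 1 with probability $\eta$. Each pop decrements all counters, and a letter is forgotten when its counter reaches zero.

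The output $\mathbf q'_t$ of the layer is a mixture of *experts*. These are the input $\mathbf q_t$ and the letters stored at the start of round $t$. Expert $e$ has an integer weight $w_{e,\theta}$ for each $\theta\in\{2^{-1},\dots,2^{-\ell}\}$. These weights are set to 1 when it enters and are deleted when it leaves. Its share of the mixture is proportional to $\sum_\theta\theta w_{e,\theta}$. If its gain is $\gamma_t(e)\in[0,1]$ and the gain of the mixture is $\beta'_t$, we update

$$w_{e,\theta}\leftarrow\big\lceil w_{e,\theta}\big(1+\theta(\gamma_t(e)-\beta'_t)\big)\big\rceil.\tag{4}$$

Write $B'(a,t]=\sum_{a<\tau\le t}\beta'_\tau$.

*Lemma 1:* Every weight has $O(\ell)$ bits. If an expert is present throughout $(a,t]$ and gains $\gamma$ there, then $B'(a,t]\ge\gamma-O(\sqrt{\ell\gamma})$.

*Proof:* Before rounding, (4) preserves the total weight. There are at most $dn+1$ entries of experts, so every weight lies between 1 and $\ell(dn+1)(n+1)=2^{O(\ell)}$.

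Now take logarithms in (4) and sum over the interval. Using $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, and $(\gamma_t(e)-\beta'_t)^2\le\gamma_t(e)+\beta'_t$, we get

$$\theta\big(\gamma-B'(a,t]\big)-\theta^2\big(\gamma+B'(a,t]\big)\le O(\ell).$$

The claim is trivial if $B'(a,t]\ge\gamma$ or $\gamma\le4\ell$. Otherwise $\gamma-B'(a,t]\le2\theta\gamma+O(\ell/\theta)$, and we choose $\theta$ within a factor 2 of $\sqrt{\ell/\gamma}$. ∎

*Remark 1:* The components of a layer are known. Counting a letter from a randomly sampled occurrence goes back to Gibbons and Matias [4], and streams with decrements are treated in [5]. Decrementing all counters together is the idea of Misra and Gries [6]. Update (4) is Prod [7] with a mixture of learning rates, as in [8]. The new step is Lemma 2.

### B. A layer shrinks the stacks

Let $h'_j(t)$ and $W'(t)$ be the stack heights and their total for the input $\mathbf q'$ and the fee $2\delta$.

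*Lemma 2:* Fix the input $\mathbf q$ and a time $t$. There is a function $Z\ge0$ of the marks such that $\mathsf E e^{Z/2}\le2$ and

$$W'(t)\le\frac{W(t)}8+\frac{8\ell Z}{\eta}+O\Big(\frac{d\ell^2}{\delta}\Big).\tag{5}$$

*Proof:* All depths refer to the stacks of the given layer after round $t$. Call a token *tracked* if it is marked or lies above a marked token. For $a\le t$, let $A(a)$ be the greatest depth of a tracked token pushed after round $a$, over all stacks. Put $A(a)=0$ if there is no such token.

*Step 1: the output gains about $A(a)$ more than the input.* Suppose that $A(a)>0$ is attained by a token of letter $i$ pushed in round $b+1$, where $b\ge a$. This token has not been popped, so

$$k_i(b,t]=P(b,t]+A(a).$$

Moreover, $i$ is an expert in rounds $b+2,\dots,t$. By (2), the input on $(a,b]$ and the letter $i$ on $(b+1,t]$ have combined gain

$$\gamma\ge P(a,t]+A(a)-\delta(t-a)-3.$$

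If $A(a)=0$, the input alone has such a gain.

Lemma 1, applied to both pieces, gives $B'(a,t]\ge(\gamma-C\sqrt{\ell\gamma})^+$ for a constant $C$. The right side is nondecreasing in $\gamma$. Hence $B'(a,t]\ge\min\{\gamma,z\}-C\sqrt{\ell z}$ for every $z\ge0$. Taking $z=k_j(a,t]$ yields, for every letter $j$,

$$k_j(a,t]-B'(a,t]\le\big(k_j(a,t]-P(a,t]-A(a)\big)^++\delta(t-a)+3+C\sqrt{\ell k_j(a,t]}.\tag{6}$$

*Step 2: the larger fee absorbs the error terms.* Let

$$e_j=\max_{0\le a\le t}\big(k_j(a,t]-P(a,t]-A(a)\big)^+.$$

Apply (2) and (3) to $\mathbf q'$ with fee $2\delta$. Only intervals with $k_j(a,t]\ge1$ can give a positive height, and on these the additive constants are $O(\sqrt{\ell k_j(a,t]})$. So (6) gives, for a constant $C'$,

$$\begin{aligned}h'_j(t)&\le e_j+\max_{a<t}\Big(C'\sqrt{\ell k_j(a,t]}-\delta(t-a)\Big)^+\\&\le e_j+\frac{C'^2\ell}{4\delta}\max_{a<t}\frac{k_j(a,t]}{t-a}\\&\le e_j+\frac{C'^2\ell}{4\delta}\sum_{\tau\le t}\frac{g_\tau(j)}{t-\tau+1}.\end{aligned}$$

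Put $H=\sum_{u=1}^n1/u\le\ell$. Summing over $j$ and using $|Y_\tau|\le d$, we obtain

$$W'(t)\le\sum_je_j+O(d\ell H/\delta).\tag{7}$$

*Step 3: bounding $\sum_je_j$.* Call a token of depth $u$ *exposed* if no token of depth $u$ pushed in the same round or later is tracked. In particular, an exposed token is not tracked.

We claim that stack $j$ has at least $e_j$ exposed tokens. Suppose that $e_j>0$ is attained at $a$, and let $v=k_j(a,t]-P(a,t]$. The top $v$ tokens of stack $j$ were pushed after round $a$. By the definition of $A(a)$, those at depths $A(a)+1,\dots,v$ are exposed. This proves the claim.

Fix a depth $u$. Order the stacks of height at least $u$ by the push time of their depth-$u$ token, latest first, breaking ties by letter. List all their tokens of depth at least $u$, stack by stack. This list does not depend on the marks. Let $X_u$ be the length of its longest unmarked initial segment, so that $\mathsf P(X_u\ge z)\le e^{-\eta z}$.

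If the depth-$u$ token of stack $j$ is exposed, then all $h_j(t)-u+1$ listed tokens of that stack belong to this segment. Therefore

$$\sum_{j:\ \text{depth-}u\text{ token exposed}}\big(h_j(t)-u+1\big)\le X_u.\tag{8}$$

Over all stacks and depths, at most $W(t)/8$ tokens satisfy $h_j(t)-u+1\le h_j(t)/8$. Every other token satisfies $h_j(t)-u+1>u/8$. By (8), at most $8X_u/u$ tokens of the second kind are exposed at depth $u$. Hence

$$\sum_je_j\le\frac{W(t)}8+8\sum_{u=1}^n\frac{X_u}u.\tag{9}$$

Set $Z=\frac{\eta}{H}\sum_uX_u/u$. Since $\mathsf Ee^{\eta X_u/2}\le2$ for each $u$, convexity gives $\mathsf Ee^{Z/2}\le2$. Combining (7) and (9) proves (5). ∎

### C. The cascade

Given $\eta,\delta\in(0,1]$, run layers $r=0,\dots,\ell$ simultaneously, with independent marks and parameters

$$\eta_r=4^{r-\ell}\eta,\qquad\delta_r=2^{r-\ell}\delta.$$

The input of layer 0 always predicts the letter 1. The input of layer $r+1$ is the output of layer $r$. Thus the input of a layer depends only on the marks of lower layers, as required.

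*Proposition 1:* There is a number $N=O(\ell^2(1+d\eta/\delta))$ such that, with probability at least $1-n^{-2}$, the layers together store at most $N$ letters after every round.

*Proof:* Fix $t$ and let $V_r=\eta_rW_r(t)$, where $W_r$ is the total height in layer $r$. Since $W_0(t)\le dn$, we have $V_0\le1$. Lemma 2 gives

$$V_{r+1}\le\tfrac12V_r+32\ell Z_r+O\big(2^{r-\ell}d\ell^2\eta/\delta\big),$$

where $e^{Z_r/2}$ has conditional mean at most 2 given the lower layers. Summing over $r$ gives

$$\sum_{r=0}^\ell V_r\le2+64\ell\sum_{r<\ell}Z_r+O(d\ell^2\eta/\delta).$$

By Markov's inequality, $\mathsf P(\sum_{r<\ell}Z_r>10\ell)\le2^\ell e^{-5\ell}\le e^{-4\ell}$.

The number of letters stored in layer $r$ is at most the number $M_r$ of its marked tokens. Given the lower layers, $M_r$ is binomial with mean $V_r$, so $e^{M_r-2V_r}$ has conditional mean at most 1. It follows that

$$\mathsf P\Big(\sum_rM_r>2\sum_rV_r+4\ell\Big)\le e^{-4\ell}.$$

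A union bound over $t$ finishes the proof, since $2ne^{-4\ell}\le n^{-2}$. ∎

We enforce $N$ as a hard limit. If it would be exceeded, the predictor stops updating and guesses the letter 1 from then on. This adds at most $1/n$ to the expected regret, so we may analyze the cascade without the limit.

Each stored letter carries a counter and $\ell$ weights. Each layer also keeps $\lambda_t$ and the $\ell$ weights of its input. The memory therefore consists of

$$N\text{ letters and }O(N\ell^2+\ell^3)\text{ further bits.}\tag{10}$$

## III. Upper and Lower Bounds on Regret

In Sections III-A and III-B, the symbols $\mathbf q,\mathbf q',\lambda,B,P,h_j,c_j$ refer to the top layer, and we condition on all lower layers.

### A. Upper bound for sparse gains

To prove Theorem 3, take $\eta=1/R$ and $\delta=R/n$, and draw $\widehat Y_t$ from $\mathbf q'_t$. The memory bound follows from (10).

Fix a letter $j$ and an interval $(a,t]$, and let $v=k_j(a,t]-P(a,t]$. If $v>0$, the top $v$ tokens of stack $j$ at time $t$ were pushed after round $a$. Read them from the deepest upwards, and let $X$ count those read before the first mark. Then $A(a)\ge v-X$ and $\mathsf EX\le1/\eta$. So $\mathsf E(v-A(a))^+\le1/\eta$, which also holds if $v\le0$. By (6),

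$$\mathsf E\big[k_j(a,t]-B'(a,t]\big]\le\frac1\eta+\delta n+O(\sqrt{n\ell})=2R+O(\sqrt{n\ell}).$$

This proves Theorem 3. ∎

### B. Upper bound for universal prediction

For $d=1$ we remove the factor $\sqrt\ell$ by applying an FMG step to the counters of the top layer. Let $T=\{\mathbf x\in\mathbb R^m_+:\sum_jx_j\le1\}$, and for $\epsilon>0$ and $\mathbf v\in\mathbb R^m_+$ define

$$\Phi(\mathbf v)=\max_{\mathbf x\in T}\Big(\langle\mathbf x,\mathbf v\rangle-\frac{\|\mathbf x\|_2^2}{2\epsilon}\Big).$$

The maximizer $\mathbf x(\mathbf v)$ is the Euclidean projection of $\epsilon\mathbf v$ on $T$. Its coordinates are $(\epsilon v_j-\nu)^+$ for some $\nu\ge0$, so $x_j(\mathbf v)\le\epsilon v_j$. The function $\Phi$ is nondecreasing in each coordinate, vanishes at $\mathbf 0$, and has the $\epsilon$-Lipschitz gradient $\mathbf x(\cdot)$. Thus

$$\Phi(\mathbf v)\ge v_j-\frac1{2\epsilon},\qquad\Phi(\mathbf v+\mathbf z)\le\Phi(\mathbf v)+\langle\mathbf x(\mathbf v),\mathbf z\rangle+\frac\epsilon2\|\mathbf z\|_2^2.\tag{11}$$

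If $n<256$, Theorem 1 follows by storing the whole history and using [1, Theorem 1]. Otherwise take

$$\eta=\frac{16}{\sqrt n},\qquad\delta=\frac1{16\sqrt n},\qquad\epsilon=\frac1{\sqrt{3n}}.$$

After round $t$, put $v_t(j)=(c_j-1-\mathrm{frac}(\lambda_t))^+$. In round $t$, compute $\mathbf x_t=\mathbf x(\mathbf v_{t-1})$ and draw $\widehat Y_t$ from

$$\mathbf p_t=\mathbf x_t+\Big(1-\sum_jx_t(j)\Big)\mathbf q_t.\tag{12}$$

This needs no additional state. Since $\eta/\delta=256$, the memory bound of Theorem 1 follows from (10).

Let $\Delta_t=\lambda_t-\lambda_{t-1}$, so that $\beta_t\le\Delta_t\le1+\delta+1/n$. Fix $t$ and $j$, and abbreviate $v=v_{t-1}(j)$, $z=v_t(j)-v$, $x=x_t(j)$ and $g=g_t(j)$. The counter updates give $z=\max\{g-\Delta_t,-v\}$ if $v>0$, and $0\le z\le g$ if $v=0$. We claim that

$$xz+\frac\epsilon2z^2\le x(g-\Delta_t)+\frac\epsilon2z^++\epsilon\Delta_tz^-.\tag{13}$$

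If $v=0$, this follows from $x=0$ and $0\le z\le1$. If $z=g-\Delta_t$, it follows from $-\Delta_t\le z\le1$. In the remaining case $z=-v$ and $v\le\Delta_t-g$. Then $x\le\epsilon v$ gives

$$x(\Delta_t-g-v)+\frac\epsilon2v^2\le\epsilon v(\Delta_t-v)+\frac\epsilon2v^2\le\epsilon\Delta_tv,$$

which is (13).

Since $z\le g$, the sum of $z^+$ over all $t$ and $j$ is at most $n$. So is the sum of $z^-$, because $\mathbf v_0=\mathbf 0$ and $\mathbf v_n\ge\mathbf 0$. Also, (12) gives $\sum_jx_t(j)(g_t(j)-\Delta_t)\le p_t(y_t)-\beta_t$. Summing (13) and using (11), we get

$$\Phi(\mathbf v_n)\le\sum_tp_t(y_t)-B(0,n]+\epsilon n\Big(\frac32+\delta+\frac1n\Big).\tag{14}$$

Now fix a letter $j$, and let $X=h_j(n)-c_j$ at the end of the game. This is the length of the unmarked run at the bottom of stack $j$, so $\mathsf EX\le1/\eta$. By (3) with $a=0$,

$$v_n(j)\ge k_j-\lambda_n-X-1\ge k_j-B(0,n]-\delta n-X-2.\tag{15}$$

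Combine (11), (14) and (15), and add $1/n$ for the memory limit:

$$\begin{aligned}\mathrm{Reg}&\le\frac1{2\epsilon}+\epsilon n\Big(\frac32+\delta+\frac1n\Big)+\delta n+\frac1\eta+2+\frac1n\\&\le\Big(\sqrt3+\frac18\Big)\sqrt n+2.1\le2\sqrt n.\end{aligned}$$

The last two inequalities use $n\ge256$. This proves Theorem 1. ∎

### C. Adaptive adversaries and deterministic memory

We first prove part 1 of Theorem 2. The bound $\mathrm{Reg}\ge\sqrt{n/8\pi}$ holds on some individual sequence even with unlimited memory [1, Theorem 2]. It implies the claim if $n<2^{32}$ or $256s>\sqrt n$. We may therefore assume that $m\ge2^{32}$ and that $w:=64s$ satisfies $4w\le\sqrt n\le\sqrt m$.

The adversary draws a uniformly random set $U\subset[m]$ of size $4w$, and plays $\lfloor n/w\rfloor$ blocks of $w$ rounds. Call a letter *fresh* if it has been neither emitted nor guessed earlier in the current block. In each round, the adversary emits a uniformly random fresh letter of $U$. At least $2w$ such letters are available.

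Call a guess a *discovery* if it is a fresh letter of $U$. Only discoveries can be correct, and each is correct with conditional probability at most $1/(2w)$.

To bound the number of discoveries in a block, fix the predictor's seed and start the block from a fixed state. Condition on the letters emitted so far in the block, and on which of the earlier guesses in the block lie in $U$. All sets $U$ consistent with this information give it the same likelihood, because the number of available letters in each round is determined by it. So $U$ is uniform among these sets, and the next guess is a discovery with probability at most

$$\frac{4w}{m-2w}\le\frac2{\sqrt m}.$$

The probability of at least $w/8$ discoveries is therefore at most $2^w(2/\sqrt m)^{w/8}$.

The actual starting state may depend on $U$, but it has at most $m^s$ values. Run the block from all of them, using the same $U$ and the same fresh randomness for the adversary. By a union bound, the actual run has at least $w/8$ discoveries with probability at most

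$$m^s2^w\Big(\frac2{\sqrt m}\Big)^{w/8}=2^{9w/8}m^{-3w/64}\le2^{-3w/8}\le\frac18.$$

Hence a block has at most $w/4$ discoveries in expectation, and at most $1/8$ correct guesses in expectation.

Fix a set $U$ for which the expected number of correct guesses over all blocks is at most $\lfloor n/w\rfloor/8$. Some $j\in U$ has expected count at least $\lfloor n/w\rfloor/4$ over the blocks. Let the adversary emit $j$ in any remaining rounds. Then

$$\mathrm{Reg}\ge\frac18\Big\lfloor\frac n{64s}\Big\rfloor=\Omega(n/s).$$

If the memory is deterministic, the expected number of correct guesses equals $\mathsf E\sum_tp_t(y_t|y^{t-1})$ against any adversary. The regret (1) is then at most an average of regrets on individual sequences, so one of those sequences attains the lower bound. This proves part 1.

For part 2, maintain the Misra–Gries counters $\mathbf c$ [6]. If $y_t$ has a positive counter, or fewer than $s$ counters are positive, increment the counter of $y_t$. Otherwise decrement all $s$ positive counters. Each decrement round discards $s+1$ occurrences, so at the end $c_j\ge k_j-n/(s+1)$ for every $j$.

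Guess according to $\mathbf x(\mathbf c)$ with $\epsilon=1/\sqrt n$, placing any remaining mass on the letter 1. By (11), $\Phi(\mathbf c)$ grows by at most $p_t(y_t)+\epsilon/2$ in an increment round. It does not grow in a decrement round. Hence, on every sequence,

$$k_j-\sum_tp_t(y_t)\le\frac n{s+1}+\frac1{2\epsilon}+\frac{\epsilon n}2=\frac n{s+1}+\sqrt n.$$

This proves Theorem 2. ∎

## IV. Discussion

On individual sequences with a known horizon, the regret bound of [1] needs only polylogarithmic memory. Against adaptive adversaries and for $m\ge n$, regret of the same order needs $\Theta(\sqrt n\log m)$ bits. The analysis of the cascade fails for such adversaries at a specific point: the guesses reveal information about the marks, so the list in Step 3 of Lemma 2 is no longer independent of them.

Memory bounds for expert advice were introduced by Srinivas, Woodruff, Xu and Zhou [9]. Peng and Zhang [10] obtained sublinear regret with sublinear memory against oblivious adversaries. Peng and Rubinstein [3] then reached the nearly optimal tradeoff for unrestricted gains, and also separated oblivious from adaptive adversaries in that setting. Braverman et al. [11] obtained interval regret guarantees with polylogarithmic memory. The regret bounds of these works grow polynomially with the number of experts when the memory is polylogarithmic.

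We borrow from this literature the idea of a small random pool with an eviction rule. Using a random sample to eliminate most other candidates also appears in [3], and earlier in Clarkson's algorithms [12]. Here the objects sampled are occurrences in excess of a reference predictor. Their total number contracts from layer to layer however many letters they are spread over, which is why $m$ enters only through the cost of naming a letter.

Two questions remain. The first is how many letters are needed on individual sequences. On a constant sequence with a uniformly random letter, an $S$-bit predictor is correct in each round with probability at most $2^S/m$, so about one letter is necessary. We do not know whether a bounded number suffices for regret $O(\sqrt n)$. The second is whether polylogarithmic memory can attain the minimax regret with its exact leading constant.
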